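\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}
\newcommand{\ba}{\mathbf a}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transformers Need Depth to Classify:\\ In-Context Learning of Halfspaces Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

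\begin{abstract}
Transformers can run standard learning algorithms in context by spending one layer on each iteration. For linear regression, these iterations can be replaced by polylogarithmically many layers. We prove that linear classification admits no such shortcut. Assuming subexponential hardness of learning parity with noise and the existence of inherently sequential computations, we construct priors over \emph{noiseless} linear classification tasks on $\bits^d$ with a depth threshold $T\ge 2^{(\log d)^{\Omega(1)}}$. A polynomial-size transformer with $T^{1+o(1)}$ layers has error $O(1/d)$. Every transformer with $T^{0.99}$ layers has error at least $1/2-o(1)$, even with superpolynomial width and context length, and even if its weights are chosen with knowledge of the prior.

The bound concerns test error on i.i.d.\ prompts and places no restriction on how the prediction is formed. It holds for general circuits as well, and shows that halfspaces cannot be learned efficiently in parallel with \emph{any} hypothesis class. The classical hardness result requires the learner to output a halfspace. The same construction gives a conditional lower bound for constant-depth transformers at inverse-polynomial margin, and a barrier to in-context algorithm selection. The proof turns the decryption errors of a cryptosystem into a chain of corrections that follows the wiring of an arbitrary circuit.
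\end{abstract}

\section{Introduction}

A transformer performs \emph{in-context learning} (ICL) when it predicts the label of a new input from labeled examples in its prompt. Garg et al.~\cite{garg} observed that trained transformers do this about as well as textbook algorithms on simple function classes. Bai, Chen, Wang, Xiong and Mei~\cite{bai} gave a statistical theory of the phenomenon. They built transformers for ridge regression, Lasso and logistic regression, and showed that one transformer can choose among such algorithms, for example between regression and classification.

Their constructions use one layer per gradient step. The depth is therefore small on well-conditioned data and grows linearly with the condition number. For regression this growth is avoidable, since a transformer can invert a matrix exponentially faster than gradient descent does~\cite{fu,giannou}. For classification it has been unclear whether the layers are needed. A transformer is judged only by its predictions. It does not have to minimize a loss on its context or find a separating hyperplane, so lower bounds for these optimization problems do not apply to it. We ask:
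\begin{center}
\emph{Can width and a long context replace depth when learning a linear classifier in context?}
\end{center}

Under standard hardness assumptions, the answer is no. The P-completeness of linear programming does not suffice to prove this. If the examples are drawn from the constraints of a hard linear program, a long context contains nearly all of them, and the transformer can look up the answer. A hard task must keep producing fresh examples whose labels look random to a shallow learner, although a single hyperplane classifies all of them correctly.

\paragraph{Summary of contributions and paper outline}
\begin{itemize}
\item We construct priors over noiseless linear classification tasks on which the best test error falls from chance to nearly zero as the depth crosses a threshold. The threshold exceeds every power of $\log d$ (Section~\ref{sec:threshold}). Regression with the same features and coefficients needs only polylogarithmic depth.
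\item We show that constant-depth transformers fail even when the margin is inverse polynomial (Section~\ref{sec:margin}).
\item Both results follow from a reduction that makes any learner for halfspaces evaluate an arbitrary circuit (Section~\ref{sec:mechanism}). To our knowledge, this gives the first representation-independent lower bound on the parallel time needed to learn noiseless halfspaces.
\item We show that no shallow test can tell whether a deep classification algorithm will be nearly perfect or useless on a given task (Section~\ref{sec:selection}).
\end{itemize}

\paragraph{Scope}
The lower bounds are conditional. An unconditional proof of the main theorem would separate the nonuniform versions of P and NC. The threshold we obtain is subpolynomial in $d$, and the margin in the main theorem is superpolynomially small. The feature distributions depend on the task and are far from Gaussian, so there is no conflict with the positive results of~\cite{bai} for well-conditioned data.

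\subsection{Related work}

\paragraph{In-context learning}
Implementations of gradient descent by transformers appear in~\cite{akyurek,oswald,bai}. Fu et al.~\cite{fu} and Giannou et al.~\cite{giannou} solve least squares with depth logarithmic in the condition number $\kappa$. For classification, \cite{giannou} implements Newton's method, with a number of steps that depends on the regularization, and Zhang and Cao~\cite{zhangcao} implement normalized gradient descent. Gatmiry et al.~\cite{gatmiry} prove that certain attention-only models need $\Omega(\log\kappa)$ layers for regression, and $\Omega(\sqrt\kappa)$ when their weights are restricted further. Raj and Reddy~\cite{raj} study how the benefit of depth depends on the prior at a fixed communication budget.

\paragraph{Transformers and circuits}
A transformer layer can be simulated by a threshold circuit of constant depth~\cite{merrill,chiang}. This fact and communication arguments~\cite{sanford,chen} give depth lower bounds for tasks such as formula evaluation, graph connectivity and function composition. There the prompt specifies a computation whose result is requested. Our prompts are i.i.d.\ samples from a linear model, and only the next label is requested.

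\paragraph{Parallel learning}
The closest earlier result is due to Vitter and Lin~\cite{vitter}. They derive from the P-completeness of linear programming that halfspaces are hard to learn in parallel when the hypothesis must be a halfspace. Other lower bounds restrict the learner to boosting~\cite{long,karbasi} or to non-interactive queries~\cite{dagan}. See~\cite{long,karmarkar} for parallel algorithms under a margin condition. Representation-independent hardness is known when labels are noisy~\cite{kkms,daniely,tiegel}. Those results exclude all polynomial-time learners, and so cannot hold for noiseless labels.

\paragraph{Techniques}
Using a learner to decrypt goes back to Kearns and Valiant~\cite{kearns}, and using it to distinguish realizable from unpredictable samples follows~\cite{dls}. We borrow from Daniely~\cite{daniely} the use of a low-degree polynomial that agrees with parity on typical inputs; see also~\cite{alman}. Our treatment of AND and OR gates is modeled on Yao's secret-sharing scheme for monotone circuits, described in~\cite{vinod}. The new step is to share \emph{reports of decryption errors} in this way, which removes all label noise when the circuit accepts. Our upper bound uses the nested-difference algorithm of~\cite{helmbold}, and we obtain a fixed prior by the minimax argument familiar from the hard-core lemma~\cite{impagliazzo}.

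\section{Preliminaries}

Write $\sigma(t)=\max\{t,0\}$. Logarithms are to base two.

\subsection{Transformers}

We use the architecture of~\cite{bai}. A layer acts on tokens $\bh_1,\dots,\bh_{N+1}\in\mathbb R^D$ by attention followed by an MLP:
\[
\bh_i\leftarrow \bh_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\sigma\big(\ip{\mathbf Q_m\bh_i}{\mathbf K_m\bh_j}\big)\mathbf V_m\bh_j,
\qquad
\bh_i\leftarrow\bh_i+\mathbf W_2\,\sigma(\mathbf W_1\bh_i).
\]
As in their pretraining analysis, a layer may end by projecting each token onto a Euclidean ball.

\begin{definition}[Size]
A transformer has size at most $Z$ if its context length $N$, number of layers, token dimension, number of heads and MLP width are at most $Z$, and its weights and its token entries on every Boolean prompt are at most $2^Z$ in absolute value.
\end{definition}

The lower bounds use the architecture only through Lemma~\ref{lem:round}, which simulates each layer in constant threshold depth. They apply to any model with that property, including finite-precision softmax transformers~\cite{merrill,chiang}. For a finite-precision model that generates a chain of thought, the number of layers is replaced by the number of layers times the number of generated tokens.

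\subsection{In-context learning}

A \emph{task} is a distribution $\mathsf P$ on $\bits^d\times\bits$, and a \emph{prior} $\pi$ is a distribution over tasks. We draw $\mathsf P\sim\pi$ and then i.i.d.\ examples $(\bx_i,y_i)_{i\le N+1}$ from $\mathsf P$. The input tokens are $[\bx_i;y_i;\mathbf p_i]$, with $y_{N+1}$ replaced by zero and with arbitrary fixed positional vectors $\mathbf p_i$. The prediction $\hat y$ is one coordinate of the last output token, clipped to $[0,1]$. Its error is
\[
\Err_\pi=\E\,|\hat y-y_{N+1}|.
\]
Random guessing has error $1/2$. Since $t^2\ge t-1/4$, an error of at least $1/2-\epsilon$ implies a square loss of at least $1/4-\epsilon$.

\begin{definition}[Linear tasks and levels]
A task is \emph{linear with weights at most $W$} if some $\bw\in\mathbb Z^d$ with $\|\bw\|_\infty\le W$ satisfies $(2y-1)\ip{\bw}{\bx}\ge1$ almost surely. It has \emph{$m$ levels} if there are linear functionals $g_1,\dots,g_m$ such that, almost surely, some $g_t(\bx)$ is nonzero and the least such $t$ satisfies $t\equiv y\pmod 2$.
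\end{definition}

A linear task with weights at most $W$ has normalized margin at least $1/(Wd)$.

\subsection{Hardness assumptions}

A \emph{circuit} has literals $z_i,\neg z_i$ as sources and AND and OR gates of fan-in two. Its size counts all nodes. A \emph{threshold circuit} has negations and gates that test whether at least a given number of their inputs equal one. Its size counts wires. A threshold circuit of size $Y$ and depth $\Delta$ can be converted to a circuit of size $\poly(Y)$ and depth $O(\Delta\log Y)$.

\begin{assumption}[Learning parity with noise]\label{as:lpn}
There is $\alpha>1/2$ such that the following holds for all large $n$. Let $\bk\in\bits^n$ be uniform. No circuit of size $2^{n^\alpha}$ distinguishes, with advantage greater than $2^{-n^\alpha}$, independent samples $(\ba,\ip{\ba}{\bk}+e\bmod2)$ from uniform strings. Here $\ba\in\bits^n$ is uniform and $e\sim\mathrm{Bernoulli}(1/8)$.
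\end{assumption}

The best known attack takes time $2^{O(n/\log n)}$~\cite{bkw}. Hardness beyond $2^{\sqrt n}$ is used, for example, in~\cite{yu}.

\begin{assumption}[Some computations are sequential]\label{as:seq}
There are $\delta>0$ and functions $f_s:\bits^s\to\bits$ with circuits of size $\poly(s)$ such that, for every $q$ and infinitely many $s$, $f_s$ has no circuit of size $2^{(\log s)^q}$ and depth $s^\delta$.
\end{assumption}

The next assumption is the quasi-polynomial form of the conjecture $\mathrm{TC}^0\ne\mathrm{NC}^1$. It is used only in Section~\ref{sec:margin}, in place of Assumption~\ref{as:seq}.

\begin{assumption}[Formulas need growing depth]\label{as:nc}
There are functions $f_s:\bits^s\to\bits$ with circuits of size $\poly(s)$ and depth $O(\log s)$ such that, for every $q$ and infinitely many $s$, $f_s$ has no threshold circuit of size $2^{(\log s)^q}$ and depth $q$.
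\end{assumption}

\section{The depth of in-context classification}\label{sec:main}

\subsection{A depth threshold for noiseless linear classification}\label{sec:threshold}

Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{theorem}[Learning halfspaces in context is inherently sequential]\label{thm:main}
Suppose Assumptions~\ref{as:lpn} and~\ref{as:seq} hold, and fix $\theta\in(0,1)$. There is $c\in(0,1/2)$ such that, for infinitely many $d$, there are an integer $T$ with
\[
2^{(\log d)^c}\le T\le d
\]
and a prior $\pi$ over linear tasks on $\bits^d$ with weights at most $d^{2T+3}$, for which the following hold.
\begin{enumerate}
\item[(a)] Every transformer with at most $T^\theta$ layers and size at most $2^{(\log d)^{1+c}}$ has $\Err_\pi\ge 1/2-3/T$.
\item[(b)] Some transformer with $O(T\log^2d)$ layers, context length $d^3$ and size $\poly(d)$ has $\Err_\pi\le6/d$.
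\end{enumerate}
\end{theorem}

The prior is fixed before the transformer is chosen, so part (a) holds after any amount of pretraining by any method. In particular, no transformer of polynomial size and polylogarithmic depth is a distribution-free learner of linear classifiers, even to $51\%$ accuracy. The proof gives the same conclusion for circuits. It thus excludes parallel PAC learners for halfspaces with polynomially many processors and polylogarithmic time, as long as their hypotheses can be evaluated within the same bounds.

\paragraph{Comparison with regression}
Now keep the features and the vector $\bw$, but let the label be $\ip\bw\bx$ itself. Standard parallel linear algebra makes this problem shallow (proof in Appendix~\ref{app:upper}).

\begin{proposition}[Noiseless regression is shallow]\label{prop:reg}
For all $N,d,B$ there is a transformer with $O(\log^2(NdB))$ layers and width $\poly(N,d,B)$ with the following property. For every distribution of $\bx$ on $\bits^d$ and labels $y=\ip\bw\bx$ with $\|\bw\|_\infty\le2^B$, its unclipped output is within $2^{-B}$ of $y_{N+1}$ with probability at least $1-d/(N+1)$.
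\end{proposition}

The coefficients in Theorem~\ref{thm:main} have $B=O(T\log d)$ bits. Regression therefore needs $O(\log^2d)$ layers at context length $d^3$, while classification needs nearly one layer per bit.

\subsection{Inverse-polynomial margin and logistic models}\label{sec:margin}

A large margin does not allow a fixed number of layers either (proof in Appendix~\ref{app:margin}).

\begin{theorem}[Constant depth fails at inverse-polynomial margin]\label{thm:margin}
Suppose Assumptions~\ref{as:lpn} and~\ref{as:nc} hold, and fix $L\ge1$ and $\epsilon>0$. For infinitely many $d$ there is a prior $\pi$ over linear tasks on $\bits^d$ with weights at most $d$, such that every transformer with at most $L$ layers and size at most $d^L$ has $\Err_\pi\ge1/2-\epsilon$.
\end{theorem}

\paragraph{Logistic models}
Both lower bounds extend to well-specified logistic regression. Draw $y$ given $\bx$ from the logistic model with coefficient vector $(\log d)^2\bw$. The probability that any of the $N+1$ labels differs from its noiseless value is at most $(N+1)e^{-(\log d)^2}=o(1)$, so every error changes by $o(1)$. In the setting of Theorem~\ref{thm:margin}, the features and coefficients have polynomial norm.

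\subsection{Mechanism: Secret-shared error reports}\label{sec:mechanism}

Both theorems rest on one reduction, which needs only Assumption~\ref{as:lpn} (proof in Appendix~\ref{app:reduction}).

\begin{theorem}[From circuits to classification tasks]\label{thm:reduction}
Under Assumption~\ref{as:lpn} there is a constant $K_0$ such that the following holds. Let $C$ be a circuit of depth $T$ and sufficiently large size $S$. There are a dimension $d$ with $S\le d\le2^{(\log S)^{K_0}}$ and priors $\pi_z$, one for each input $z$ of $C$, with these properties.
\begin{enumerate}
\item[(a)] Examples from $\pi_z$ can be generated from $z$ and randomness independent of $z$. Once the randomness is fixed, every label is a constant, and every feature is a constant or a literal of $z$.
\item[(b)] If $C(z)=1$, every task in the support of $\pi_z$ is linear with weights at most $d^{2T+3}$, and has $2T+4$ levels.
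\item[(c)] If $C(z)=0$ and $N\le d^{\log^3S}$, no circuit of size $d^{\log^3S}$ predicts $y_{N+1}$ from the prompt with probability greater than $1/2+1/S$.
\end{enumerate}
\end{theorem}

To see the idea, let the features be monomials of an encryption of the label. A linear function of these features decrypts correctly with high probability. The rare failures matter: without them, linear programming would break the encryption. We could repair each failure by adding a feature that announces the label, but this would expose the key to the same attack.

We therefore encrypt the announcement under another key. That encryption can also fail, which calls for a further announcement of higher priority. We arrange these keys along the circuit. The report of a failure at an OR gate is encrypted under the key of each of its inputs. At an AND gate it is first split into two random shares. At a true literal it is published, and at a false literal it is discarded.

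If the circuit accepts, every failure at a true node is overruled by a correct report closer to the inputs, and geometric weights express this order of priority as one halfspace. If the circuit rejects, the failures at false nodes stay hidden, so their keys remain secure. Generating the examples never requires knowing which gates are true.

\section{In-context algorithm selection}\label{sec:selection}

Bai et al.~\cite{bai} describe two ways to select an algorithm in context. \emph{Post-ICL validation} runs the candidates and compares them on held-out examples. \emph{Pre-ICL testing} chooses a candidate beforehand from statistics of the prompt. One might hope that a shallow test can decide whether a deep algorithm is worth running. Our construction excludes this in general (proof in Appendix~\ref{app:main}).

\begin{theorem}[Shallow tests cannot replace validation]\label{thm:select}
In Theorem~\ref{thm:main} there is also a prior $\pi'$ over tasks on $\bits^d$ such that every transformer of size at most $2^{(\log d)^{1+c}}$ satisfies the following.
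\begin{enumerate}
\item[(a)] Whatever its depth, $\Err_{\pi'}\ge1/2-2/T$.
\item[(b)] If it has at most $T^\theta$ layers, then $|\E_\pi\hat y-\E_{\pi'}\hat y|\le3/T$.
\end{enumerate}
\end{theorem}

The transformer of Theorem~\ref{thm:main}(b) is nearly perfect under $\pi$ and has almost no advantage over guessing under $\pi'$. A single validation example detects this difference with constant advantage. No substantially shallower computation on the prompt does.

\section{Conclusion}

Under standard assumptions, in-context linear classification requires a long sequential computation, whichever predictor the transformer uses. Three questions are not settled here: (1) whether the necessary depth is polynomial in $d$; (2) whether polynomial size and polylogarithmic depth suffice at inverse-polynomial margin, as asked in~\cite{long}; and (3) whether the lower bound holds when all tasks share one feature distribution.

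\begin{thebibliography}{99}\small
\bibitem{akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
\bibitem{alman} J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
\bibitem{bai} Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. arXiv:2306.04637, 2023.
\bibitem{bkw} A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM, 2003.
\bibitem{bgh} A. Borodin, J. von zur Gathen, J. Hopcroft. Fast parallel matrix and GCD computations. Information and Control, 1982.
\bibitem{chen} L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.
\bibitem{chiang} D. Chiang. Transformers in uniform TC$^0$. TMLR, 2025.
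\bibitem{dagan} Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
\bibitem{daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
\bibitem{dls} A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
\bibitem{fu} D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086, 2023.
\bibitem{garg} S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem{gatmiry} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
\bibitem{giannou} A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.
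\bibitem{helmbold} D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. Machine Learning, 1990.
\bibitem{hesse} W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.
\bibitem{impagliazzo} R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
\bibitem{kkms} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
\bibitem{karbasi} A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. ALT, 2024.
\bibitem{karmarkar} I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{kearns} M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
\bibitem{long} P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. JMLR, 2013.
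\bibitem{merrill} W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.
\bibitem{mulmuley} K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. Combinatorica, 1987.
\bibitem{raj} R. Raj, G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.
\bibitem{reif} J. Reif, S. Tate. On threshold circuits and polynomial computation. SIAM J. Comput., 1992.
\bibitem{sanford} C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
\bibitem{tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
\bibitem{vinod} V. Vinod, A. Narayanan, K. Srinathan, C. Pandu Rangan, K. Kim. On the power of computational secret sharing. INDOCRYPT, 2003.
\bibitem{vitter} J. S. Vitter, J.-H. Lin. Learning in parallel. Information and Computation, 1992.
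\bibitem{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem{yu} Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO, 2016.
\bibitem{zhangcao} C. Zhang, Y. Cao. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609, 2026.
\end{thebibliography}

\appendix

\section{Technical tools}

We use two standard facts. First, comparison, iterated addition, multiplication, division and square roots of $p$-bit numbers can be computed to $p$ bits by threshold circuits of constant depth and size $\poly(p)$~\cite{reif,hesse}. Second, the rank of an integer matrix, and a rational solution of a solvable integer linear system, can be computed by circuits of size $\poly(p)$ and depth $O(\log^2p)$, where $p$ is the input length~\cite{bgh,mulmuley}.

\subsection{Transformers and circuits}

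\begin{lemma}\label{lem:round}
For every transformer with $L$ layers and size at most $Z$, there is a distribution over threshold circuits of size $Z^{O(1)}$ and depth $O(L)$ whose acceptance probability on each Boolean prompt is within $2^{-Z}$ of $\hat y$.
\end{lemma}
\begin{proof}
When all entries are at most $2^Z+1$, each attention, MLP and projection map is $2^{O(Z)}$-Lipschitz in its input and parameters, in the maximum norm. Round the parameters and positional vectors, and evaluate each of these maps, to $p$ fractional bits. By induction the accumulated error is at most $2^{O(LZ)-p}$, as long as this is below one. A choice $p=O(Z^2)$ makes it at most $2^{-Z-1}$. Each map consists of a constant number of stages of the arithmetic operations listed above. Finally, compare the clipped output with a hardwired number drawn uniformly from the multiples of $2^{-Z-1}$ in $[0,1)$.
\end{proof}

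\begin{lemma}\label{lem:simulate}
A circuit of size $Y$ and depth $\Delta$ whose input is a Boolean prompt can be evaluated exactly by a transformer with $\Delta+O(1)$ layers and size $\poly(Y,N,d)$.
\end{lemma}
\begin{proof}
Let $\mathbf p_i$ contain a constant one, the indicator vector of $i$, and zeros for working space. For bits $u,v$ we have $u\wedge v=\sigma(u+v-1)$ and $u\vee v=\sigma(u+v)-\sigma(u+v-1)$. An MLP can thus copy the data of token $i$ into the $i$th of $N+1$ disjoint groups of coordinates. An attention head with constant scores sums these groups over the tokens into fresh coordinates. Each token now holds the whole prompt. One MLP forms the negated literals, and each further MLP evaluates one level of gates.
\end{proof}

\subsection{Hard inputs}

\begin{lemma}\label{lem:minimax}
Let $f:\bits^s\to\bits$, let $Y,\Delta\ge1$, and let $\epsilon\in(0,1)$. Either $f$ has a threshold circuit of size $O(Ys/\epsilon^2)$ and depth $\Delta+1$, or there are distributions $\mu_1$ on $f^{-1}(1)$ and $\mu_0$ on $f^{-1}(0)$ such that $\E_{\mu_1}A-\E_{\mu_0}A\le\epsilon$ for every threshold circuit $A$ of size at most $Y$ and depth at most $\Delta$.
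\end{lemma}
\begin{proof}
We may assume that $f$ is not constant. Consider the finite game in which one player picks $A$, the other picks $(z_1,z_0)\in f^{-1}(1)\times f^{-1}(0)$, and the first receives $A(z_1)-A(z_0)$. If its value is at most $\epsilon$, take the marginals of an optimal strategy of the second player. Otherwise the minimax theorem gives a random $A$ with
\[
\min_{f(z)=1}\E A(z)-\max_{f(z)=0}\E A(z)>\epsilon.
\]
By Hoeffding's inequality and a union bound, the average of some $O(s/\epsilon^2)$ such circuits is within $\epsilon/3$ of $\E A(z)$ for every $z$. One threshold gate applied to them computes $f$.
\end{proof}

\begin{lemma}\label{lem:tight}
Suppose Assumption~\ref{as:seq} holds, and fix $\theta'\in(0,1)$ and $q\ge1$. For some $c_1>0$ there are circuits of arbitrarily large size $S$ and depth $T\ge2^{(\log S)^{c_1}}$ that have no equivalent circuit of size at most $2^{(\log S)^q}$ and depth at most $T^{\theta'}$.
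\end{lemma}
\begin{proof}
Start with a circuit for $f_s$ of size at most $s^r$, where $r$ is constant. As long as the current circuit has an equivalent of the stated kind, replace it by that equivalent. After $i$ replacements the depth is at most $s^{r(\theta')^i}$, and the logarithm of the size is at most $(r\log s)^{q^i}$. Choose $i_*$ with $r(\theta')^{i_*}\le\delta$, and put $q'=q^{i_*}+1$. For large $s$, all circuits up to step $i_*$ have size at most $2^{(\log s)^{q'}}$. For infinitely many $s$, Assumption~\ref{as:seq} forces each of them to have depth greater than $s^\delta$. The process then stops before step $i_*$, at a circuit with $S\ge s$ and $\log T>\delta\log s\ge\delta(\log S)^{1/q'}$. Take $c_1=1/(2q')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

Fix an even integer $K$ with $K(\alpha-1/2)\ge6$. Let $J$ be the least odd integer that is at least $24\log S$, and put
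\[
n=J^K,\qquad d=2^{J^{K/2+2}},\qquad K_0=K/2+3.
\]
For large $S$, the dimension $d$ is in the stated range, and for any fixed implied constants
\begin{equation}\label{eq:params}
S\cdot n^{O(J\sqrt n)}<d,\qquad d^{O(\log^3S)}\le d^{J^4}\le2^{n^\alpha}.
\end{equation}
The first inequality holds because $J\sqrt n\log n=O(J^{K/2+1}\log J)$. The last holds because $K/2+6\le K\alpha$.

\subsection{Encryption with polynomial decoding}

To encrypt a bit $b$ under a key $\bk\in\bits^n$, draw independent uniform $\ba_i\in\bits^n$ and $e_i\sim\mathrm{Bernoulli}(1/8)$ for $i\le J$, and output
\[
\Enc_\bk(b)=(\ba_i,c_i)_{i\le J},\qquad c_i=\ip{\ba_i}{\bk}+e_i+b\bmod2.
\]
Inner products are taken over the integers, and $|\bk|$ denotes Hamming weight. Call an index $i$ \emph{good} if $e_i=0$ and $\big|\ip{\ba_i}{\bk}-|\bk|/2\big|\le2\sqrt n$. Call the randomness of the encryption \emph{good} if more than half of the indices are good, and \emph{bad} otherwise. This property does not depend on $b$.

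\begin{lemma}\label{lem:decode}
For every $\bk$, the randomness is bad with probability at most $S^{-4}$. There are polynomials $P^0_\bk,P^1_\bk$ of degree at most $10J\sqrt n$ in the ciphertext bits such that:
\begin{enumerate}
\item[(i)] on every Boolean string they take nonnegative integer values at most $n^{O(J\sqrt n)}$;
\item[(ii)] if $\bc$ encrypts $b$ with good randomness, then $P^b_\bk(\bc)\ge1$ and $P^{1-b}_\bk(\bc)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, each index is good with probability at least $7/8-2e^{-8}>3/4$. The indices are independent, so the randomness is bad with probability at most $e^{-J/8}\le S^{-4}$.

Let $h_0,\dots,h_0+r$ be the integers in $[\,|\bk|/2-2\sqrt n,\ |\bk|/2+2\sqrt n+1\,]$, so that $r\le4\sqrt n+1$. Let $\phi$ be the polynomial of degree at most $r$ that equals $h\bmod2$ at these points. By Newton's formula,
\[
\phi(h)=\sum_{l=0}^r\lambda_l\binom{h-h_0}{l}
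\]
with integers $|\lambda_l|\le2^l$. Hence $\phi$ takes integer values of magnitude $n^{O(\sqrt n)}$ on $\{0,\dots,n+1\}$. Put $\phi_i=\phi(c_i+\ip{\ba_i}{\bk})$, a polynomial of degree at most $r$ in the ciphertext bits. At a good index, $\phi_i=b$. Define
\[
P^1_\bk=\sum_{I}\prod_{i\in I}\phi_i^2,\qquad P^0_\bk=\sum_I\prod_{i\in I}(1-\phi_i)^2,
\]
where $I$ ranges over the subsets of $\{1,\dots,J\}$ of size $(J+1)/2$. The degree bound and (i) follow. If the randomness is good, some $I$ contains only good indices and contributes one to $P^b_\bk$. Also, every $I$ contains a good index and so contributes zero to $P^{1-b}_\bk$.
\end{proof}

\subsection{Construction of the tasks and proof of part (a)}

Let $o$ be the output node of $C$. The depth of a node is the length of a longest path to it from a literal. Add an auxiliary OR gate $*$, both of whose inputs are $o$, and assign it depth $T+1$. Call a node \emph{true} or \emph{false} according to its value on $z$.

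To draw a task from $\pi_z$, draw an independent uniform key $\bk_v$ for every node $v\ne*$. An example from this task has a \emph{block} $u_{v,\ell}$ for each node $v$ and each $\ell\in\bits$. The block of a literal is one bit. The block of a gate with inputs $v',v''$ consists of two ciphertexts, under the keys $\bk_{v'}$ and $\bk_{v''}$. There are at most $4S$ ciphertexts in all. Each example is generated independently as follows.
\begin{enumerate}
\item Draw a uniform label $y\in\bits$, and draw the randomness for all ciphertexts.
\item For $v\ne*$, put $F_v=1$ if some ciphertext under $\bk_v$ has bad randomness, and $F_v=0$ otherwise. Put $F_*=1$. Call $v$ \emph{faulty} if $F_v=1$. The \emph{report} of $v$ is the pair of bits
\[
r_{v,\ell}=F_v\cdot1\{y=\ell\},\qquad\ell\in\bits.
\]
\item With a fresh uniform bit $\rho$ for each block of an AND gate, set
\[
u_{v,\ell}=\begin{cases}
z_v\cdot r_{v,\ell}&\text{if $v$ is a literal with value $z_v$},\\
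\big(\Enc_{\bk_{v'}}(r_{v,\ell}),\ \Enc_{\bk_{v''}}(r_{v,\ell})\big)&\text{if }v=v'\vee v'',\\
\big(\Enc_{\bk_{v'}}(\rho),\ \Enc_{\bk_{v''}}(\rho\oplus r_{v,\ell})\big)&\text{if }v=v'\wedge v''.
\end{cases}
\]
\item Let $\bx$ list, separately for each block, all multilinear monomials of degree at most $20J\sqrt n$ in the bits of that block. There are $S\cdot n^{O(J\sqrt n)}<d$ monomials in total. Pad with zeros to length $d$.
\end{enumerate}

The input $z$ appears only in the one-bit blocks of literals. This proves part (a).

\subsection{Accepted inputs: proof of part (b)}

Suppose $C(z)=1$, so that $*$ is true, and fix the keys. For each true node $v$ we define a polynomial $R_{v,\ell}$ in the block $u_{v,\ell}$. When $v$ is a gate, write this block as $(\bc',\bc'')$.
\begin{itemize}
\item For a literal, $R_{v,\ell}=u_{v,\ell}$.
\item For an OR gate, choose a true input, say $v'$, and put $R_{v,\ell}=P^1_{\bk_{v'}}(\bc')$.
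\item For an AND gate, put $R_{v,\ell}=P^0_{\bk_{v'}}(\bc')P^1_{\bk_{v''}}(\bc'')+P^1_{\bk_{v'}}(\bc')P^0_{\bk_{v''}}(\bc'')$.
\end{itemize}
Each $R_{v,\ell}$ has degree at most $20J\sqrt n$, so it is a linear function of $\bx$. On Boolean strings its values are nonnegative integers at most $n^{O(J\sqrt n)}$. By M\"obius inversion its multilinear coefficients are integers, larger than this bound by a factor of at most $2^{20J\sqrt n}$. By~\eqref{eq:params}, both the values and the coefficients have magnitude at most $d$.

Fix an example. Let $t_*$ be the least depth of a node that is both true and faulty. Such a node exists, because $*$ is one. Let $v$ be a true node of depth at most $t_*$. The polynomial $R_{v,\ell}$ uses only keys of true nodes of smaller depth, and these nodes are not faulty. Lemma~\ref{lem:decode}(ii) therefore gives
\[
R_{v,\ell}=0\ \text{ if }r_{v,\ell}=0,\qquad R_{v,\ell}\ge1\ \text{ if }r_{v,\ell}=1.
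\]
Let $G_{t,\ell}$ be the sum of $R_{v,\ell}$ over the true nodes of depth $t$. It follows that
\begin{equation}\label{eq:levels}
G_{t,0}=G_{t,1}=0\ \text{ for }t<t_*,\qquad G_{t_*,y}\ge1,\qquad G_{t_*,1-y}=0.
\end{equation}
Thus the functionals $g_{2t+1}=G_{t,1}$ and $g_{2t+2}=G_{t,0}$, for $0\le t\le T+1$, show that the task has $2T+4$ levels.

Define $\bw$, which depends only on $z$ and the keys, by
\[
\ip\bw\bx=\sum_{t=0}^{T+1}d^{2(T+1-t)}\,(G_{t,1}-G_{t,0}).
\]
Each coordinate of $\bx$ belongs to at most one block, so $\bw$ is integral with $\|\bw\|_\infty\le d^{2T+3}$. By~\eqref{eq:levels},
\[
(2y-1)\ip\bw\bx\ \ge\ d^{2(T+1-t_*)}-(S+1)\,d\cdot d^{2(T-t_*)}\ >\ 0.
\]
The left side is an integer, so it is at least one. This proves part (b).

\subsection{Rejected inputs: proof of part (c)}

Suppose $C(z)=0$, and fix a predictor of size at most $d^{\log^3S}$. To \emph{mute} a node $v\ne*$ means to make two changes in all $N+1$ examples: replace every ciphertext under $\bk_v$ by an independent uniform string, and set $F_v=0$. List the false nodes of $C$ in order of nondecreasing depth. Let $H_i$ be the joint law of the $N+1$ labeled examples when the first $i$ of these nodes are muted. Then $H_0$ is their law under $\pi_z$.

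Let $v$ be the $i$th false node. We pass from $H_{i-1}$ to $H_i$ in two steps.

\emph{Step 1: setting $F_v=0$ in every example does not change $H_{i-1}$.} The bit $F_v$ is used only in the blocks $u_{v,0}$ and $u_{v,1}$.
\begin{itemize}
\item If $v$ is a literal, both blocks are zero because $z_v=0$.
\item If $v$ is an OR gate, both inputs are false and already muted. The blocks are uniform strings.
\item If $v$ is an AND gate, at least one input is false and already muted. Each block then contains an encryption of at most one of $\rho$ and $\rho\oplus r_{v,\ell}$. Conditionally on all randomness other than $\rho$, that plaintext is uniform, whatever the value of $r_{v,\ell}$. The other fault bits do not depend on plaintexts.
\end{itemize}

\emph{Step 2: replacing the ciphertexts under $\bk_v$.} After Step 1, the key $\bk_v$ and the noise bits used with it are needed only to form these ciphertexts. Consider a distinguisher for Assumption~\ref{as:lpn} that draws all other keys and randomness itself. Whenever it needs $\Enc_{\bk_v}(b)$, it takes $J$ fresh challenge samples and adds $b$ to the last bit of each. It then runs the predictor and checks the answer against $y_{N+1}$.

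If the challenge consists of noisy parities, the examples have law $H_{i-1}$. If it is uniform, they have law $H_i$. The distinguisher has size $d^{O(\log^3S)}$, and its internal randomness can be fixed without reducing its advantage. By~\eqref{eq:params}, the success probabilities of the predictor under $H_{i-1}$ and $H_i$ differ by at most $2^{-n^\alpha}$.

In the last hybrid the output $o$ is muted, so the blocks of $*$ are uniform. Consider the event that no node of $C$ is faulty in the test example. It is independent of $y_{N+1}$ and has probability at least $1-4S\cdot S^{-4}$. On this event all reports of nodes of $C$ in the test example vanish, and the prompt is independent of $y_{N+1}$. The success probability under $H_0$ is therefore at most
\[
\frac12+\frac4{S^3}+S\,2^{-n^\alpha}\le\frac12+\frac1S.
\]
This completes the proof of Theorem~\ref{thm:reduction}.\qed

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:selection}}

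\subsection{Upper bounds}\label{app:upper}

\begin{lemma}\label{lem:peel}
There is a transformer with $O(m\log^2(Nd))$ layers and size $\poly(m,N,d)$ whose error on every task with $m$ levels is at most $md/(N+1)$.
\end{lemma}
\begin{proof}
For $t=1,\dots,m$, let $V_t$ be the span of the remaining examples whose label differs from $t\bmod2$, and then discard every example outside $V_t$. On a new input $\bx$, predict $t\bmod2$ for the least $t$ with $\bx\notin V_t$, and predict zero if there is none. Each round consists of parallel rank computations, so Lemma~\ref{lem:simulate} gives the bounds on depth and size.

We claim that $g_1,\dots,g_t$ vanish on the examples that remain after round $t$. Suppose this holds for $t-1$. A remaining example with label different from $t\bmod2$ must have $g_t(\bx)=0$. Hence $V_t\subseteq\ker g_t$, which proves the claim. No example therefore survives round $m$. An example discarded in round $t$ has label $t\bmod2$, so the rule fits its sample.

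Now run the algorithm on all $N+1$ labeled examples, and choose a basis of each $V_t$ from the examples that span it. At most $md$ examples are chosen. Deleting any other example leaves every $V_t$ unchanged, so that example is predicted correctly from the remaining $N$. The error bound follows by exchangeability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
At most $d$ of $N+1$ vectors in $\mathbb R^d$ lie outside the span of the others. So with probability at least $1-d/(N+1)$ we have $\bx_{N+1}=\sum_{i\le N}\lambda_i\bx_i$ for some rational $\lambda_i$, and then $y_{N+1}=\sum_i\lambda_iy_i$. By Lemma~\ref{lem:simulate}, $O(\log^2(NdB))$ layers compute the binary digits of the positive and negative parts of such $\lambda_i$, to accuracy $2^{-2B}/(Nd)$. For a bit $u$ and $|y|\le U:=d2^B$,
\[
uy=\sigma\big(y-U(1-u)\big)-\sigma\big(-y-U(1-u)\big).
\]
This identity lets us gather the real labels into the last token as in Lemma~\ref{lem:simulate}. One more MLP then multiplies them by the digits of the $\lambda_i$ and forms the weighted sum.
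\end{proof}

\subsection{From the reduction to a fixed prior}

\begin{lemma}\label{lem:transfer}
In the setting of Theorem~\ref{thm:reduction}, put $Z=d^{\log^2S}$ and let $L\ge1$. Either $C$ has an equivalent threshold circuit of size $Z^{O(1)}$ and depth $O(L)$, or there are a mixture $\pi$ of the priors $\pi_z$ with $C(z)=1$, and a prior $\pi'$, such that:
\begin{enumerate}
\item[(i)] every transformer of size at most $Z$ has $\Err_{\pi'}\ge1/2-2/S$;
\item[(ii)] if it also has at most $L$ layers, then $\Err_\pi\ge1/2-3/S$ and $|\E_\pi\hat y-\E_{\pi'}\hat y|\le3/S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace a transformer by the random circuit of Lemma~\ref{lem:round}. This changes its error and its mean output by at most $2^{-Z}\le1/S$. Under $\pi_z$, let $p(z)$ be the probability that the random circuit predicts $y_{N+1}$ correctly, and let $a(z)$ be the probability that it outputs one. Since $Z^{O(1)}\le d^{\log^3S}$, Theorem~\ref{thm:reduction}(c) gives
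\begin{equation}\label{eq:no}
p(z)\le1/2+1/S\qquad\text{whenever }C(z)=0.
\end{equation}

Suppose the transformer has at most $L$ layers. Fix the random circuit and the randomness of the examples. By Theorem~\ref{thm:reduction}(a), the prompt consists of constants and literals of $z$, and $y_{N+1}$ is constant. Hence each of $p$, $a$ and $1-a$ is an average of threshold circuits in $z$ of size at most $Y=Z^{O(1)}$ and depth at most $\Delta=O(L)$. The bounds $Y$ and $\Delta$ do not depend on the transformer.

Apply Lemma~\ref{lem:minimax} to $C$ with these bounds and $\epsilon=1/S$. Its first alternative is the first alternative here. In the second, put $\pi=\E_{z\sim\mu_1}\pi_z$ and $\pi'=\E_{z\sim\mu_0}\pi_z$. Then \eqref{eq:no} gives (i). Moreover $\E_{\mu_1}p\le\E_{\mu_0}p+1/S\le1/2+2/S$ and $|\E_{\mu_1}a-\E_{\mu_0}a|\le1/S$, which give (ii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:select}}\label{app:main}

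Take a large circuit $C$ from Lemma~\ref{lem:tight}, with $\theta'=(1+\theta)/2$ and $q=K_0+3$. Let $S$ and $T$ be its size and depth, and apply Lemma~\ref{lem:transfer} with $L=\lfloor T^\theta\rfloor$.

The first alternative would give an equivalent circuit of size $Z^{O(1)}\le2^{(\log S)^q}$ and depth $O(T^\theta\log Z)$. This depth is at most $T^{\theta'}$, because $T\ge2^{(\log S)^{c_1}}$ and $\log Z\le(\log S)^{K_0+2}$. That contradicts the choice of $C$, so the second alternative holds.

Since $\log S\ge(\log d)^{1/K_0}$, we have
\[
\log T\ge(\log d)^{c_1/K_0},\qquad\log Z\ge(\log d)^{1+2/K_0}.
\]
Put $c=\min\{c_1,1\}/K_0$. As $T\le S\le d$, Lemma~\ref{lem:transfer} gives Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:select}.

By Theorem~\ref{thm:reduction}(b), every task in the support of $\pi$ is linear with weights at most $d^{2T+3}$ and has $2T+4$ levels. Lemma~\ref{lem:peel} with $N=d^3$ gives error at most $(2T+4)/d^2\le6/d$. This proves Theorem~\ref{thm:main}(b).\qed

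\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Let $C$ compute the function $f_s$ of Assumption~\ref{as:nc}, with size $S=\poly(s)$ and depth $T=O(\log s)$. Apply Lemma~\ref{lem:transfer} with the given constant $L$, and write $d_0$ for the dimension in that lemma. The first alternative is a threshold circuit of constant depth and size $2^{(\log s)^{O(1)}}$, which is excluded for infinitely many $s$.

For these $s$, take the prior $\pi$ from the second alternative and pad its features with zeros to dimension $d=d_0^{2T+3}$. Its tasks are linear with weights at most $d$. The padding can be regarded as part of the positional vectors, and for large $s$,
\[
d^L=d_0^{O(\log S)}\le d_0^{\log^2S}=Z.
\]
Lemma~\ref{lem:transfer}(ii) therefore applies, and gives $\Err_\pi\ge1/2-3/S\ge1/2-\epsilon$.\qed

\end{document}
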